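\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\LI}{\Lambda^*}
\newcommand{\LnI}{\Lambda_{\upsilon,\nu}^*}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of Noise Facilitation\\ in Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Associative memories built from overlapping clusters can store exponentially many patterns, which they recall by peeling off errors one cluster at a time. A theorem of Karbasi, Salavati, Shokrollahi, and Varshney says that, given enough iterations, such a memory corrects at least as many errors with bounded internal noise as without it.

We give a short proof that has no case distinction and examines only the final state of the noisy network. That state is a stopping set of the noiseless network, so every error corrected without noise is almost surely corrected with noise. Like the original argument, ours needs a monotonicity premise: removing some errors must not make the others uncorrectable. This premise is absent from the original statement, and an example with seven pattern neurons shows that it cannot be dropped. The form we use is the weakest condition on individual clusters that suffices.
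\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} associative memory is a neural network that receives a corrupted copy of a stored pattern and returns the original \cite{Hopfield}. When the stored patterns obey local linear constraints, exponentially many of them fit in one network, and recall resembles the iterative decoding of a graph code \cite{KSS}. Biological neurons compute imprecisely, so one would like to know what imprecision does to recall.

The main theorem of Karbasi, Salavati, Shokrollahi, and Varshney \cite[Theorem~2]{KSSV} gives a striking answer. Suppose that internal noise is too weak to make a neuron fire by itself. Then, for the same query, the limiting fraction $\LnI$ of errors corrected by the noisy network is at least the fraction $\LI$ corrected by the noiseless one. Our aim is to prove this as simply as possible.

The proof has two steps. First, the noisy network can imitate the noiseless one, so it comes to rest only at a set of errors on which the noiseless network is also stuck. Second, the noiseless network never corrects any member of such a set. We therefore obtain an inclusion between the sets of corrected errors, which is stronger than an inequality between their sizes.

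We should be explicit about hypotheses. The argument in \cite{KSSV} uses two premises that are not listed in the statement of the theorem. One is that a cluster recognizes whether it is free of errors. We keep this as part of the model. The other is that having fewer errors does not make correction harder. We use a weak form of this, condition~(M) below. For arbitrary weights and with no such premise, the inequality is false (Theorem~\ref{th:example}), and no weaker condition on individual clusters can replace~(M) (Theorem~\ref{th:necessary}). The proof of the main theorem does not depend on these last two results.

\subsection{Related Work}

The benefit of internal noise in this architecture was observed experimentally in \cite{Unreliable} and formulated as a theorem in \cite{NIPS,KSSV}. We know of no proof other than that of its authors; our references to \cite{KSSV} are to the arXiv version. That proof has two cases. If noiseless recall succeeds, it bounds the success probability of noisy recall from below, uniformly over the rounds, by considering small noise values. If noiseless recall fails, it argues that noise may free the network from a stopping set. It does not compare the outcomes when the networks take different routes and both get stuck. We borrow two ideas from it: the noisy network can imitate the noiseless one, and an attempt with a positive chance of success cannot fail forever.

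Peeling decoders go back to Luby et al.\ \cite{Luby}. Di et al.\ \cite{Di} showed that iterative erasure decoding halts at the largest stopping set among the erased positions. Our second step is the standard argument behind their result, applied here to a stopping set produced by a \emph{different} decoder. Excluding undetected errors within a component is also customary in the analysis of product codes; see \cite{HagerPfister} for a discussion. Helpful randomness has been studied in bit-flipping \cite{NGDBF} and Gallager~B \cite{Vasic} decoders as well.

\section{Associative Memory Model}
\label{sec:model}

This section describes the model of \cite{KSSV}, to the extent that recall depends on it.

\subsection{Notation and basic structure}

There are $n$ pattern neurons, with states in $\mathcal{Q}=\{0,\dots,Q-1\}$, and $L$ clusters, which may overlap. Cluster $\ell$ joins $n_\ell$ of the pattern neurons to $m_\ell$ constraint neurons through a real $m_\ell\times n_\ell$ matrix $W^{(\ell)}$. Column $j$ of this matrix has $d_j^{(\ell)}\geq 1$ nonzero entries. We write $x^{(\ell)}$ for the restriction of $x\in\mathcal{Q}^n$ to cluster $\ell$. A stored pattern $\hat{x}$ satisfies $W^{(\ell)}\hat{x}^{(\ell)}=0$ for every $\ell$.

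Neurons make decisions with the threshold function\footnote{The convention at $|h|=\theta$ does not matter for Theorem~\ref{th:main}. Its proof works for any nondecreasing $f(\cdot,\theta)$ with values in $\{-1,0,1\}$ that satisfies \eqref{eq:quiet}.}
\[
f(h,\theta)=\begin{cases}\sign(h), & |h|>\theta,\\ 0, & |h|\leq\theta.\end{cases}
\]
The threshold is $\psi>0$ for constraint neurons and $\varphi>0$ for pattern neurons.

\subsection{Noise model}

Fix a query $\hat{x}+z\in\mathcal{Q}^n$. The nonzero vector $z$ is the \emph{external error}, and $E$ denotes its support.

\emph{Internal noise} is added to a neuron's input and is drawn independently at every decision. It is a uniform variable $v\in[-\nu,\nu]$ at a constraint neuron and a uniform variable $u\in[-\upsilon,\upsilon]$ at a pattern neuron. The \emph{noiseless network} has the same weights and thresholds, with $\upsilon=\nu=0$.

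The theorem of \cite{KSSV} assumes that no neuron makes a mistake when there are no external errors, that is,
\begin{equation}
\label{eq:quiet}
\pi_0=\Pr\{f(v,\psi)\neq 0\}=0,\qquad P_0=\Pr\{f(u,\varphi)\neq 0\}=0.
\end{equation}

\subsection{Recall algorithms}

An \emph{attempt} by cluster $\ell$ consists of $t_{\max}\geq 1$ repetitions of a forward step at all its constraint neurons, followed by a backward step at all its pattern neurons:
\begin{align*}
y_i&\leftarrow f(h_i+v_i,\psi), & h_i&=\bigl(W^{(\ell)}x^{(\ell)}\bigr)_i,\\
x^{(\ell)}_j&\leftarrow x^{(\ell)}_j-f(g_j+u_j,\varphi), & g_j&=\frac{1}{d^{(\ell)}_j}\sum_i \sign\bigl(W^{(\ell)}_{ij}\bigr)\,y_i.
\end{align*}
Updated states are clipped to $\mathcal{Q}$.

In each \emph{round} of the sequential peeling algorithm, clusters $1,\dots,L$ are visited in turn. An unsatisfied cluster makes one attempt. The result is kept if the cluster is then satisfied, and is undone otherwise. A cluster is \emph{satisfied} when none of its pattern neurons is in error. This is the definition in \cite[Sec.~5.2]{KSS}, and it is how the analysis in \cite[Sec.~IV]{KSSV} treats the test.

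A visit therefore either removes all errors in the cluster or changes nothing. Between visits, the state is described by its \emph{error set} $S\subseteq E$: it agrees with the query on $S$ and with $\hat{x}$ elsewhere. The error set can only shrink, so the corrected fraction $1-|S|/|E|$ has a limit. This limit is $\LI$ for the noiseless network and the random variable $\LnI$ for the noisy one.

\section{Recall Performance Analysis}
\label{sec:main}

We say that a cluster \emph{can clear} $S\subseteq E$ if an attempt started from error set $S$ has positive probability of ending with no error in that cluster. A \emph{stopping set} is a set that cannot be cleared by any cluster meeting it. Both notions depend on whether the network is noisy, and the following lemma compares the two cases.

\begin{lemma}
\label{lem:imitate}
Assume \eqref{eq:quiet}. A cluster that can clear $S$ in the noiseless network can also clear $S$ in the noisy network.
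\end{lemma}
\begin{IEEEproof}
Consider one decision, with input $h$, noise $\zeta$, and threshold $\theta$. If $f(h,\theta)\neq 0$, the decision is unchanged whenever $h\zeta\geq 0$. If $f(h,\theta)=0$, it is almost surely unchanged whenever $h\zeta\leq 0$, because $h+\zeta$ then lies between $h$ and $\zeta$, and $f$ vanishes at both. Since $\zeta$ is symmetric, each decision is unchanged with probability at least $1/2$. By independence, a noisy attempt reproduces all $t_{\max}(m_\ell+n_\ell)$ decisions of the noiseless attempt with positive probability.
\end{IEEEproof}

We use monotonicity in the following form.
\begin{quote}
\textbf{(M)} For $R\subseteq S\subseteq E$, a cluster that can clear $S$ in both networks can clear $R$ in at least one of them.
\end{quote}
This holds if, in either one of the networks, the sets that a cluster can clear are closed under taking subsets. In particular, it holds under the assumption made in the proof in \cite{KSSV}, that a noiseless cluster corrects up to some number $i$ of errors and no more.

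\begin{theorem}
\label{th:main}
Choose $\varphi$ and $\psi$ so that \eqref{eq:quiet} holds, and assume \emph{(M)}. For the same external errors, the noisy network almost surely corrects every error that the noiseless network corrects. In particular, $\LnI\geq\LI$ almost surely, and hence also in expectation.
\end{theorem}
\begin{IEEEproof}
Let $R$ be the set of errors that the noisy network never corrects. Its error set equals $R$ from some round on, so every cluster meeting $R$ makes infinitely many attempts on $R$, all of which fail. For a fixed cluster and a fixed set that it clears with probability $p>0$, this has probability at most $\lim_k(1-p)^k=0$. There are finitely many clusters and sets. Thus $R$ is almost surely a stopping set of the noisy network and, by Lemma~\ref{lem:imitate}, of the noiseless network too.

Suppose that the noiseless network corrects a member of such an $R$, and consider the first visit at which it does so. The visited cluster meets $R$ and clears an error set $S\supseteq R$. By Lemma~\ref{lem:imitate} it can clear $S$ in both networks, so by (M) it can clear $R$ in one of them. This is a contradiction.
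\end{IEEEproof}

The first paragraph of the proof does not use (M), and it accounts for both cases treated in \cite{KSSV}. In the first case, the premise there is that the noisy network keeps a positive chance of complete recall as errors are removed. It then never reaches a nonempty stopping set, so $R=\emptyset$. In the second case, the noiseless network halts at a set $R_0$ from which the noisy network has a chance to escape. Then $R\neq R_0$ almost surely. Since Theorem~\ref{th:main} gives $R\subseteq R_0$, the improvement is strict: $\LnI>\LI$.

\subsection{Effect of internal noise in the absence of monotonicity}

Without (M), a lucky correction in one cluster can leave a neighboring cluster with fewer errors that it is no longer able to remove.

\begin{theorem}
\label{th:example}
There are a network and a query with $n=7$, $L=2$, $0<\upsilon<\varphi$, $0<\nu<\psi$, and all nonzero weights larger than $\psi$ in magnitude, such that for every $t_{\max}\geq 1$,
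\[
\LI=1\qquad\text{and}\qquad \Pr\{\LnI=1/2\}\geq 9/64.
\]
\end{theorem}
\begin{IEEEproof}
Take $Q=3$, $\varphi=0.6$, $\upsilon=0.05$, $\psi=0.5$, $\nu=0.2$, and
\[
A=\begin{pmatrix}-1&1&-2&2\\ 1&1&-2&0\\ 1&1&0&-2\end{pmatrix}.
\]
Cluster 1 has matrix $0.6A$ on $(x_5,x_1,x_6,x_7)$, and cluster 2 has matrix $A$ on $(x_1,x_2,x_3,x_4)$. The rows of $A$ sum to zero, so we may store $\hat{x}=(1,\dots,1)$. The query adds $1$ to $x_1$ and to $x_2$.

Let $e_1,\dots,e_4$ be the unit vectors in a cluster's own coordinates. One noiseless iteration of either cluster acts as follows:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\text{error} & y & g & \text{next error}\\ \hline
e_1+e_2 & (0,1,1) & (\tfrac23,\tfrac23,-\tfrac12,-\tfrac12) & 0\\
e_2 & (1,1,1) & (\tfrac13,1,-1,0) & e_3\\
e_3 & (-1,-1,0) & (0,-\tfrac23,1,-\tfrac12) & e_2
\end{array}
\]
By \eqref{eq:quiet}, the error $0$ is a fixed point with or without noise. In the noiseless network, cluster 1 sees $e_2$, oscillates, and reverts. Cluster 2 then sees $e_1+e_2$ and clears it. Hence $\LI=1$.

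Now add noise. Every $|g_j|$ lies in $\{0,\frac13,\frac12,\frac23,1\}$, at distance more than $\upsilon$ from $\varphi$, so pattern noise never changes a decision. Constraint noise never changes a decision in cluster 2, whose inputs are integers. In cluster 1, however, the first inputs all equal $0.6$, and each constraint neuron stays silent with probability $1/4$. With probability $9/64$ we get $y=(1,0,1)$ and $g=(0,\frac23,-\frac12,0)$, which clears cluster 1 by correcting $x_1$. From then on cluster 2 sees $e_2$ and always fails. No other cluster contains $x_2$, so $\LnI=1/2$.
\end{IEEEproof}

This failure is not caused by the exact satisfaction test. If satisfaction is read from the noisy constraint neurons instead, the same two runs occur. The probability bound only gains a factor $63/64$, the chance that cluster 1 notices its error. Note also that cluster 1 on its own is an example of strict facilitation, with $\LI=0$ and $\LnI=1$ almost surely.

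In fact, every violation of (M) leads to a counterexample. The construction is given in the Appendix.

\begin{theorem}
\label{th:necessary}
Let $0<\nu\leq\psi$ and $\upsilon\leq\varphi<1$, and let external errors take values $\pm1$. Any cluster that violates \emph{(M)} is part of a network in which, for some query, all other clusters satisfy \emph{(M)}, $\LI=1$, and $\Pr\{\LnI<1\}>0$.
\end{theorem}

\section{Discussion}

Looking only at the final error set removes most of the work in comparing the two networks. There is no need to distinguish successful from unsuccessful noiseless recall, to bound a success probability uniformly along a trajectory, or to assign a correction radius to the clusters. Lemma~\ref{lem:imitate} restricts the sign of the noise rather than its size, so inputs lying exactly on a threshold need no separate treatment.

The proof of Theorem~\ref{th:main} applies unchanged to external errors of any magnitude, to any independent symmetric noise satisfying \eqref{eq:quiet}, and to any schedule that visits each cluster infinitely often. It places no further restriction on the stored patterns. The capacity and density evolution theorems of \cite{KSSV} are separate results, which we have neither used nor reproved.

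Two questions remain. We do not know how often learned weight matrices violate (M), or how much such violations matter for a typical query. The argument also gives no useful bound on recall time, and so does not explain the speedup from noise seen in some experiments in \cite{KSSV}.

\appendix[Proof of Theorem~\ref{th:necessary}]

Suppose that a cluster can clear $S$ in both networks, but can clear $R\subseteq S$ in neither. Discard all other clusters and all neurons outside this one, intersecting $R$ and $S$ with its pattern neurons. Then $R\neq\emptyset$, since an error-free cluster stays error-free. Use the query with error set $S$.

For each $j\in S\setminus R$, add a cluster consisting of neuron $j$ and two new, uncorrupted neurons with stored value $1$. Give it the matrix
\[
\begin{pmatrix} w&1&-b\\ w&-b&1\end{pmatrix},\qquad w=\psi-\nu/2>0,\quad b=1+w\hat{x}_j,
\]
which annihilates $(\hat{x}_j,1,1)$. (Unlike Theorem~\ref{th:example}, this construction uses weights below $\psi$.) Each new cluster contains only one error, so it satisfies (M). Schedule the new clusters before the given one.

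Without noise, both inputs of a new cluster have magnitude $w<\psi$, so its attempt changes nothing. The given cluster then clears $S$, and $\LI=1$.

With noise, both constraint neurons of a new cluster output $z_j$ in the first iteration with probability $1/16$. The feedback is then $g=(z_j,0,0)$. Neuron $j$ is corrected with probability at least $1/2$, because $\varphi<1$. By \eqref{eq:quiet}, the two new neurons do not move, and the cluster stays error-free for the rest of the attempt. Thus, with probability at least $32^{-|S\setminus R|}$, the error set is $R$ when the given cluster is first visited. That cluster cannot clear $R$, and no other cluster meets $R$. On this event, $\LnI=1-|R|/|S|<1$. \hfill\IEEEQED

\end{document}
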